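# On the arithmetic of the supremum in integer fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize a ratio of polynomials with integer coefficients over the integer points of a rational polyhedron. The denominator is positive at the feasible points and the number of variables is arbitrary. We determine which numbers occur as finite suprema. When numerator and denominator have degree at most one, two, three or four, these are respectively the rational numbers, the totally real algebraic numbers, the real algebraic numbers and the left computably enumerable reals. Up to degree three, an algorithm decides whether the supremum is finite and returns its exact value whenever it is not attained. From degree four on, finiteness is undecidable. For sums of linear fractional functions the finite suprema are again exactly the real algebraic numbers, but finiteness is undecidable with eleven variables and attainment with ten. Adding a single term $-x_1^2/x_2$ to such sums produces every left computably enumerable real.

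*Keywords:* Fractional Programming, Integer Programming, Sum of Ratios, Undecidability

*2020 Mathematics Subject Classification.* Primary 90C32; Secondary 90C10, 11U05.

## 1 Introduction

A fractional program with an unbounded feasible region may have a finite supremum and no optimal solution. Cambini, Carosi and Martein [3] asked, for a quadratic function divided by an affine one on an arbitrary closed set, when the supremum is finite and what it equals if it is not attained. For semidefinite numerators and for products of two affine functions, they answered in terms of limits along unbounded feasible sequences. Such a description leaves open whether the conditions can be checked and what kind of number the supremum is.

On semialgebraic sets with rational data, quantifier elimination settles both points. We study them for the basic closed sets to which it does not apply, the integer points of polyhedra:

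$$\sup_{x\in X}\left[f(x)=\sum_{i=1}^m\frac{p_i(x)}{q_i(x)}\right],\qquad X=P\cap\mathbb Z^n\neq\emptyset. \tag{1.1}$$

Throughout, $P$ is a rational polyhedron, $p_i$ and $q_i$ are polynomials with integer coefficients, and $q_i>0$ on $X$. Algorithms may assume this positivity.

Much is known for polynomial objectives. The quadratic decision problem is in NP [7], while in high degree the optimum is not computable, even in fixed dimension [5]. Del Pia [6] characterized unbounded cubic problems by means of rays, and Ari, Del Pia and Hildebrand [1] turned this into an algorithm. Attainment in mixed-integer quadratic problems is studied in [8]. For sums of linear ratios, NP-hardness is classical [14]. However, an integer polynomial that is bounded above on $X$ always attains an integer maximum. The nature of the optimal value becomes a question only when there is a denominator, and to our knowledge this question has not been answered.

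An algebraic number is *totally real* if all its conjugates are real. A real number is *left computably enumerable* (left-c.e.) if an algorithm can list the rationals smaller than it. The left-c.e. reals include $e$, $\pi$ and some noncomputable numbers. Every finite supremum of (1.1) is left-c.e., because $X$ can be listed. We prove the following classification, in which $n$ is arbitrary.

| Objective | The finite suprema are exactly | Finiteness is |
|---|---|---|
| one ratio, degrees $\le1$ | the rational numbers | decidable |
| one ratio, degrees $\le2$ | the totally real algebraic numbers | decidable |
| one ratio, degrees $\le3$ | the real algebraic numbers | decidable |
| one ratio, degrees $\le\delta$, where $\delta\ge4$ | the left-c.e. reals | undecidable |
| a sum of linear fractional functions | the real algebraic numbers | undecidable |
| such a sum plus one term $-x_1^2/x_2$ | the left-c.e. reals | undecidable |

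With no bound on the degree, the left-c.e. reals are easily obtained from the solution of Hilbert's tenth problem. The point of the table is to locate where they first appear and to identify the suprema before that. Our cubic theorem uses the ray criterion of [6]. We do not decide attainment for cubic ratios, and we do not treat continuous variables.

We write $\mathbb N=\{0,1,2,\dots\}$ and set $\inf\emptyset=+\infty$. For a vector, $d>0$ means that all entries are positive. Algebraic data are always real. Subsequences are not relabelled.

## 2 Preliminary results

We use four known results.

**(A)** The set $X$ is a finite union of sets $z+H\mathbb N^r$, where the integer vectors $z$ and matrices $H$ can be computed [15, Chapter 16]. The substitution $x=z+Hy$ does not raise degrees. Hence, when we restrict the possible suprema or give an algorithm, we may assume $X=\mathbb N^n$.

**(B)** Call a set *definable* if it is given by a first-order formula over the ordered field of reals with algebraic constants. One can decide whether such a set is empty and, if it is not, compute an algebraic point in it. A definable subset of $\mathbb R$ is a finite union of intervals whose finite endpoints are algebraic and computable (Tarski; see [2]).

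**(C)** A real polynomial $g$ of degree at most three is unbounded below on $\mathbb N^n$ if and only if there are $z\in\mathbb N^n$ and $d\in\mathbb R^n_+$ with $g(z+\rho d)\to-\infty$ as $\rho\to+\infty$. This is [6, Propositions 4 and 5]; see also [1, Theorem 2.1].

**(D)** Every computably enumerable set $E\subset\mathbb N^k$ has the form $\{a:\ \mathcal D(a,v)=0\text{ for some }v\in\mathbb N^l\}$, where $\mathcal D$ is an integer polynomial that can be constructed from an algorithm listing $E$ [13]. For $k=1$ one can take $l=9$ (Matiyasevich; see [11]).

The first lemma is essentially [1, Lemma 3.2]. We include its short proof.

**Lemma 2.1** *Let $T$ be a quadratic or cubic form that is nonnegative on a polyhedral cone, all data being algebraic. Its zeros in the cone form a finite union of polyhedral cones with computable algebraic generators. If $T$ is quadratic and the data are rational, the generators can be taken rational.*

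**Proof.** Let $F$ be a face such that the set $Z_F$ of zeros in its relative interior is nonempty. On the line through two points of $Z_F$, the form has two double roots, so it vanishes identically. Thus $Z_F$ is a convex cone, and $T$ vanishes on its linear span $L_F$. The zero set is the union of the cones $F\cap L_F$, and each $L_F$ is definable. In the rational quadratic case we may replace $L_F$ by the kernel of the restriction of $T$ to the span of $F$, which is rational. ■

**Lemma 2.2** *Let $h(x)=x^TQx+c^Tx+c_0$ have real coefficients, with $Q$ symmetric, and be bounded below on $\mathbb N^n$. Then $h$ is bounded below on $\mathbb R^n_+$, and at least one of the following holds.*

*i) $h\ge0$ on $[k_0,+\infty)^n$ for some $k_0\in\mathbb N$.*

*ii) $h$ is invariant under translations by $L=\ker Q$, the set $\{x\in\mathbb R^n:h(x)<0\}$ lies within bounded distance of $L$, and $L$ contains a vector $d>0$.*

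**Proof.** Given $x\ge0$, round its coordinates independently to adjacent integers so that the resulting random point $z$ has mean $x$. The mean of $h(z)$ is $h(x)+\sum_jQ_{jj}\operatorname{Var}(z_j)$. The variances are at most $1/4$, so $h\ge-M$ on $\mathbb R^n_+$ for some $M$.

If i) fails, there are points $x^k$ with $h(x^k)<0$ all of whose coordinates tend to infinity. For any $v\in\mathbb R^n$ and large $k$,

$$2v^TQv=h(x^k+v)+h(x^k-v)-2h(x^k)\ge-2M.$$

As $v$ is arbitrary, $Q$ is positive semidefinite. For $v\in L$ we get $c^Tv=h(x^k+v)-h(x^k)\ge-M$, so $c$ is orthogonal to $L$. This proves the first two assertions of ii). The orthogonal projection of $x^k$ on $L$ is then positive for large $k$. ■

For a single ratio $f=p/q$ on $\mathbb N^n$ we use Dinkelbach's parametric function [9], and look at its boundedness instead of its sign:

$$g_s=sq-p,\qquad \lambda=\inf\{s>f(0):\ g_s\text{ is bounded below on }\mathbb N^n\}. \tag{2.1}$$

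**Lemma 2.3** *We have $\lambda\le\sup f$, and $\sup f$ is finite if and only if $\lambda$ is. If $\lambda<\sup f$, the supremum is attained.*

**Proof.** If $s>\sup f$, then $g_s\ge0$. Conversely, if $g_s\ge-M$ with $M\ge0$, then $f\le s+M/q\le s+M$, because $q\ge1$. When $\lambda<\sup f$, choose such an $s$ and an $s'$ with $s<s'<\sup f$. Wherever $f\ge s'$ we have $q\le M/(s'-s)$. So $f$ takes only finitely many values above $s'$. ■

The last lemma serves to construct problems with a prescribed supremum.

**Lemma 2.4** *Suppose that, for each $i$, $p_i$ and $q_i$ are forms of equal degree. Let $d\in\mathbb R^n$ be a local maximum point of $f$ at which all $q_i$ are positive. Then $f(d)$ is the supremum of Problem (1.1) for a suitable $P$.*

**Proof.** Take a rational box $B$ with $d$ in its interior, on which $f\le f(d)$ and all $q_i>0$. The set $P=\{\rho x:\rho\ge1,\ x\in B\}$ is a rational polyhedron. Every rational point of $B$ has a multiple in $P\cap\mathbb Z^n$, and $f$ is invariant under positive scaling. ■

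## 3 On the supremum of a ratio of quadratic functions

A symmetric matrix $Q$ is *copositive* if $d^TQd\ge0$ for all $d\ge0$. By Eaves' theorem [10] and Lemma 2.2, the function $x^TQx+c^Tx+c_0$ is bounded below on $\mathbb N^n$ if and only if

$$Q\text{ is copositive, and }c^Td\ge0\text{ whenever }d\ge0\text{ and }d^TQd=0. \tag{3.1}$$

The next proof also uses two classical devices: minimal noncopositive submatrices [4], and trace forms, which relate totally real numbers to rational symmetric matrices (compare [12]).

**Theorem 3.1** *Consider Problem (1.1) with one ratio $p/q$, where $p$ and $q$ have degree at most two.*

*i) A finite supremum is a totally real algebraic number. It is rational if $p$ or $q$ is affine.*

*ii) Every totally real algebraic number is the supremum of such a problem.*

**Proof.** i) Let $X=\mathbb N^n$ and suppose that $t=\sup f$ is finite and irrational. It is not attained, so by Lemma 2.3 the function $g_s$ is bounded below exactly when $s\ge t$. Let $Q_s=sB-A$ be the matrix of its quadratic part and $c_s$ its linear part. By (3.1), $B$ and $Q_t$ are copositive.

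Suppose that $Q_{s_1}$ is copositive for some $s_1<t$. For $s>s_1$, the matrix $Q_s=Q_{s_1}+(s-s_1)B$ is copositive, and its zeros in $\mathbb R^n_+$ do not depend on $s$. By Lemma 2.1, condition (3.1) reduces for these $s$ to finitely many inequalities $c_s^Td\ge0$ with rational $d$. This makes $t$ rational, a contradiction.

So $Q_s$ is not copositive for any $s<t$. Pass to a principal submatrix of minimal size with this property, and keep the notation $Q_s$. For $s<t$ close to $t$, all its proper principal submatrices are copositive. The minimum $\mu_s$ of $x^TQ_sx$ on the unit simplex is then negative and is attained at a relatively interior point $d_s$. Thus $Q_sd_s=\mu_s\mathbf 1$, where $\mathbf 1$ is the vector of ones.

For a nonzero $v$ orthogonal to $\mathbf 1$, the value of the form at $d_s+\rho v$ is $\mu_s+\rho^2v^TQ_sv$. This line meets the boundary of the simplex, where the form is nonnegative. Hence $v^TQ_sv>0$. The decomposition $\mathbb Rd_s\oplus\mathbf 1^\perp$ is orthogonal for $Q_s$, so $\det Q_s\neq0$.

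Let $s$ increase to $t$ along a sequence with $d_s\to d$. Since $Q_t$ is copositive, $\mu_s\to0$ and $Q_td=0$. Moreover $Q_t$ is positive semidefinite on $\mathbf 1^\perp$, and hence everywhere. In particular $t$ is a root of the nonzero rational polynomial $\det Q_s$.

Suppose that this polynomial has a nonreal root $\tau$, and let $Q_\tau v=0$ with $v\ne0$ complex. Then

$$v^*Q_tv+(\tau-t)\,v^*Bv=0.$$

Both Hermitian products are real, so both vanish. Semidefiniteness gives $Q_tv=0$, and then $Bv=0$. Thus $\det Q_s$ vanishes identically, a contradiction. Therefore $t$ is totally real.

If $A=0$ or $B=0$, the polynomial $\det Q_s$ is a monomial and has no irrational root. This proves the second assertion.

ii) Let $\alpha=\alpha_1,\dots,\alpha_r$ be the conjugates of $\alpha$, and put $y_j=\sum_{i=0}^{r-1}\alpha_j^ix_i$. By interpolation and rational approximation, there is a rational polynomial $\gamma$ with $\gamma(\alpha)>0$ and $\gamma(\alpha_j)(\alpha-\alpha_j)>0$ for $j\ge2$. The forms

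$$q=\sum_j\gamma(\alpha_j)y_j^2,\qquad p=\sum_j\alpha_j\gamma(\alpha_j)y_j^2$$

have rational coefficients, and $\alpha q-p\ge0$. At the point where $y=(1,0,\dots,0)$ we have $q>0$ and $p/q=\alpha$. Clear denominators and apply Lemma 2.4. ■

**Example 3.1** *On the integer points with $x,y\ge1$, the function $(x^2+2xy)/(x^2+y^2)$ has the unattained supremum $(1+\sqrt5)/2$. By Theorem 3.1, no ratio of quadratic functions, in any number of variables, has supremum $\sqrt[3]2$ in Problem (1.1).*

## 4 On the supremum of a ratio of cubic functions

The relevant directions of a cubic may be irrational. Differentiating along them gives quadratic functions with algebraic coefficients, whose values on $\mathbb N^n$ need not be discrete. We first show that the sign of a one-parameter family of such functions can be tested on finitely many real affine subspaces, which do not depend on the parameter.

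**Lemma 4.1** *Let $h_s=sv-u$, where $u$ and $v$ are polynomials of degree at most two with algebraic coefficients and $v\ge0$ on $\mathbb N^n$. Let $s_1<s_2$ be rational, with $h_{s_1}$ bounded below on $\mathbb N^n$. One can compute a finite union $Y$ of rational affine subspaces such that, for every real $s\ge s_2$,*

$$h_s\ge0\text{ on }\mathbb N^n\iff h_s\ge0\text{ on }Y.$$

**Proof.** We use induction on $n$, the case $n=0$ being trivial. For $s\ge s_1$ the function $h_s$ is bounded below on $\mathbb N^n$, and hence on $\mathbb R^n_+$. Apply Lemma 2.2 to $h_{s_2}$. By (B) we can decide whether i) holds and, if so, find $k_0$.

In case i), for $s\ge s_2$ the function $h_s$ is nonnegative at the integer points whose coordinates are all at least $k_0$. The other points of $\mathbb N^n$ lie in finitely many slices $x_j=k$, to which the induction hypothesis applies.

In case ii), put $s_3=2s_2-s_1$, so that $h_{s_1}+h_{s_3}=2h_{s_2}$. Take $x\ge0$ and $d\in L$ with $d>0$. On the half-line $x+\rho d$, $\rho\ge0$, the polynomials $h_{s_1}$ and $h_{s_3}$ are bounded below and have constant sum. So both are constant there. The positive vectors of $L$ span $L$, and therefore every $h_s$ is invariant under translations by $L$.

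Let $W$ be the smallest rational subspace containing $L$. By Kronecker's theorem, the closure of $\mathbb Z^n+L$ is $\mathbb Z^n+W$. By Dirichlet's theorem, there are $\rho_k\to+\infty$ and $w^k\in\mathbb Z^n$ with $w^k-\rho_kd\to0$. For each $z\in\mathbb Z^n$ we have $z+w^k\in\mathbb N^n$ for large $k$. So the closure of $\mathbb N^n+L$ is also $\mathbb Z^n+W$. Consequently, if $h_s\ge0$ on $\mathbb N^n$, then $h_s\ge0$ on $\mathbb Z^n+W$.

The set $\{h_{s_2}<0\}$ lies within bounded distance of the rational subspace $W$. It therefore meets only finitely many cosets $z+W$ with $z\in\mathbb Z^n$. Let $Y$ be their union. If $z\in\mathbb N^n$ and $h_s(z)<0$ for some $s\ge s_2$, then $h_{s_2}(z)<0$, so $z\in Y$. This proves the equivalence.

To compute $W$, expand a basis of $L$ in a rational basis of the number field containing its entries. The resulting rational vectors span $W$. The distance bound, and with it the list of cosets, is computable by (B). ■

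**Proposition 4.1** *Let $u,v$ and $h_s=sv-u$ be as in the first sentence of Lemma 4.1, and let $s_0$ be algebraic. Then*

$$\tau=\inf\{s>s_0:\ h_s\ge0\text{ on }\mathbb N^n\}$$

*is algebraic or $+\infty$, and it can be computed exactly.*

**Proof.** Nonnegativity on $\mathbb N^n$ of a single quadratic function with algebraic coefficients is decidable. Indeed, test its boundedness on $\mathbb R^n_+$ by (B), and then use Lemma 4.1 with $v=0$. This special case also follows from [1, Lemma 3.1].

By Lemma 2.2 and (B), the number

$$\sigma=\inf\{s>s_0:\ h_s\text{ is bounded below on }\mathbb N^n\}$$

is algebraic or $+\infty$, and is computable. If $\sigma=+\infty$, or if $h_\sigma\ge0$ on $\mathbb N^n$, then $\tau=\sigma$.

Otherwise find $z\in\mathbb N^n$ with $h_\sigma(z)<0$, and rationals $s_1,s_2$ with $\sigma<s_1<s_2$ and $h_{s_2}(z)<0$. Lemma 4.1 gives $\tau=\inf\{s\ge s_2:h_s\ge0\text{ on }Y\}$, and (B) applies. ■

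**Theorem 4.1** *Consider Problem (1.1) with one ratio $p/q$, where $p$ and $q$ have degree at most three.*

*i) The supremum is algebraic or $+\infty$.*

*ii) An algorithm decides whether the supremum is finite. If it is, the algorithm returns an algebraic lower bound, which equals the supremum whenever the latter is not attained.*

**Proof.** By (A) and Lemma 2.3, it suffices to show that the number $\lambda$ in (2.1) is algebraic or $+\infty$, and to compute it. For a general $X$ the algorithm returns the largest $\lambda$ among the pieces in (A).

Write

$$g_s(z+\rho d)=\rho^3\,T_s(d)+\rho^2A_s(z,d)+\rho\,\nabla g_s(z)^Td+g_s(z).$$

Here $T_s$ is a cubic form, and $A_s$ is affine in $z$ and a quadratic form in $d$. By (C), $g_s$ is bounded below on $\mathbb N^n$ if and only if

$$\big(T_s(d),\ A_s(z,d),\ \nabla g_s(z)^Td\big)\ge_{\rm lex}0\quad\text{for all }z\in\mathbb N^n,\ d\ge0, \tag{4.1}$$

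where $\ge_{\rm lex}$ is the lexicographic order. The corresponding triple for $q$ satisfies the same condition, since $q\ge1$ on $\mathbb N^n$.

*The first two coefficients.* Let $U$ be the set of $s>f(0)$ such that $(T_s(d),A_s(z,d))\ge_{\rm lex}0$ for all $z\in\mathbb N^n$ and $d\ge0$. An affine function is nonnegative on $\mathbb N^n$ exactly when all its coefficients are nonnegative, so $U$ is definable. The identity

$$g_s=g_{s'}+(s-s')q \tag{4.2}$$

shows that $s'\in U$ and $s>s'$ imply $s\in U$. Put $\sigma=\inf U$, so that $\lambda\ge\sigma$. If $\sigma=+\infty$ we are done, so assume that it is finite.

*The directions where they vanish.* For $s>\sigma$ let

$$D(z)=\{d\ge0:\ T_s(d)=A_s(z,d)=0\}.$$

Use (4.2) with $\sigma<s'<s$. A sum of two lexicographically nonnegative pairs is zero only if both are zero. Hence $d\in D(z)$ exactly when $d\ge0$ and both $p(z+\rho d)$ and $q(z+\rho d)$ are affine in $\rho$. In particular $D(z)$ does not depend on $s$, and $\nabla q(z)^Td\ge0$ for $d\in D(z)$.

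When $d\ge0$ and $T_s(d)=0$, the affine function $A_s(\cdot,d)$ has nonnegative coefficients. So $D(z)$ depends only on the support $S$ of $z$. Denote it by $D_S$, and note that $D_S\subset D_{S'}$ for $S'\subset S$.

Fix a rational $s>\sigma$ and a point $z$ with support $S$. Apply Lemma 2.1 first to $T_s$ on $\mathbb R^n_+$, and then to $A_s(z,\cdot)$ on each resulting cone. We obtain a computable finite set $E_S\subset D_S$ of algebraic vectors such that every element of $D_S$ is a nonnegative combination of them.

*The third coefficient.* This coefficient is linear in $d$. For $s>\sigma$, condition (4.1) is therefore equivalent to the following: for every $S$ and every $d\in E_S$,

$$s\,\nabla q(z)^Td-\nabla p(z)^Td\ge0\quad\text{for all }z\in\mathbb N^n\text{ with support contained in }S.$$

Each of these finitely many conditions is of the kind treated in Proposition 4.1, with $s_0=\sigma$, and each is preserved when $s$ increases. Thus $\lambda$ is the largest of $\sigma$ and the corresponding numbers $\tau$. ■

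In contrast with degree two, there is no further arithmetic restriction.

**Theorem 4.2** *Every real algebraic number is the supremum of a Problem (1.1) with one ratio of polynomials of degree at most three.*

**Proof.** Rational numbers are given by constant functions. Let $\alpha$ have minimal polynomial $\chi(s)=s^r+\sum_{i<r}\chi_is^i$ with $r\ge2$. We use the variables $x_1,\dots,x_{r-1}$ and the abbreviations $x_0=1$ and $x_r=-\sum_{i<r}\chi_ix_i$. For $j=1,\dots,r-1$, the functions

$$\ell_j=x_j-\alpha x_{j-1},\qquad \phi_j=x_{j+1}-x_1x_j$$

vanish at $\xi=(\alpha,\dots,\alpha^{r-1})$.

The gradients of the $\ell_j$ are clearly independent. So are those of the $\phi_j$ at $\xi$. Indeed, a vector $v$ orthogonal to all of them satisfies $v_j=j\alpha^{j-1}v_1$, and the last equation gives $\chi'(\alpha)v_1=0$.

Hence there are real numbers $c_{ij}$ such that $G=\sum c_{ij}\ell_i\phi_j$ has positive definite Hessian at $\xi$. This is an open condition, so we take the $c_{ij}$ rational. Then $G=\alpha\tilde q-\tilde p$, where $\tilde p$ and $\tilde q$ are rational polynomials of degree at most three that vanish at $\xi$. Also $G(\xi)=0$ and $\nabla G(\xi)=0$.

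The gradient of $x_1$ is a combination of the vectors $\nabla\phi_j(\xi)$ with coefficients in $\mathbb Q(\alpha)$. Write these coefficients as $k_j(\xi)$, where the $k_j$ are rational affine functions. Then $p_0=x_1-\sum k_j\phi_j$ satisfies $p_0(\xi)=\alpha$ and $\nabla p_0(\xi)=0$.

Put $p=p_0+K\tilde p$ and $q=1+K\tilde q$. For a large integer $K$, the function $\alpha q-p=(\alpha-p_0)+KG$ has a local minimum at $\xi$, with value zero. As $q(\xi)=1$, the ratio $p/q$ has the local maximum value $\alpha$. Homogenize $p$ and $q$ to cubic forms, clear denominators and apply Lemma 2.4. ■

An affine denominator is already enough to leave the totally real numbers. The example uses a cubic Pell form, as does [1].

**Example 4.1** *Let $\theta=\sqrt[3]2$ and $G=x^3+2y^3+4z^3-6xyz$. Consider $f=(x-G)/y$ on the integer points with $x,z\ge0$ and $y\ge1$. We have*

$$2G=(x+\theta y+\theta^2z)\left[(x-\theta y)^2+(\theta y-\theta^2z)^2+(\theta^2z-x)^2\right].$$

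*So $G$ is a positive integer, and $G>x-\theta y$ both when $x-\theta y<1$ and when $x-\theta y>1$. Hence $f<\theta$. Dirichlet's theorem gives an unbounded feasible sequence whose distance from the ray through $(\theta^2,\theta,1)$ tends to zero. Along it $G=o(y)$, so $\sup f=\sqrt[3]2$.*

## 5 On the supremum of a ratio of higher degree

The usual quartic encoding of a Diophantine equation charges a penalty of at least one for a violation. After division by a large denominator, this penalty is negligible. We need one that grows with the variables and still has degree four.

**Lemma 5.1** *Let $E$ be a computably enumerable set of pairs of positive integers. One can construct a rational polyhedron, whose first two coordinates satisfy $a,b\ge1$, and an integer polynomial $\Phi\ge0$ of degree four, with the following properties.*

*i) Every $(a,b)\in E$ extends to an integer point of the polyhedron with $\Phi=0$.*

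*ii) At every integer point of the polyhedron with $(a,b)\notin E$ we have $\Phi\ge a$.*

**Proof.** Apply (D) and introduce new unknowns for products. We obtain integer equations

$$e_j(u)=\sum_{k,l=0}^nc_{jkl}u_ku_l=0,\qquad u_0=1,$$

which have a solution $u\in\mathbb N^n$ with $(u_1,u_2)=(a,b)$ exactly when $(a,b)\in E$. Put $N=u_0+\dots+u_n$ and $c=\max_j\sum_{k,l}|c_{jkl}|$. The polyhedron is given by $u\ge0$ and $u_1,u_2\ge1$, with additional free variables $w_0,\dots,w_n$. Define

$$\Phi=\big(w_0-(c+3)N^2\big)^2+\sum_{k=1}^n(w_k-w_0u_k)^2+\sum_j\Big(\sum_{k,l}c_{jkl}w_ku_l\Big)^2.$$

For i), take a solution $u$ and put $w_k=(c+3)N^2u_k$.

For ii), suppose $\Phi<a$. Each squared expression then has absolute value less than $N$. Hence $w_0\ge(c+2)N^2$, while

$$|w_0e_j(u)|\le\Big|\sum_{k,l}c_{jkl}w_ku_l\Big|+\sum_{k,l}|c_{jkl}|\,|w_k-w_0u_k|\,u_l\le(c+1)N^2.$$

So every integer $e_j(u)$ is zero, and $(a,b)\in E$. ■

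**Theorem 5.1** *Consider Problem (1.1) with one ratio.*

*i) Every left-c.e. real is the supremum of a quartic function divided by an affine one.*

*ii) Every positive left-c.e. real is the supremum of an affine function divided by a quartic one.*

*iii) In both classes, finiteness of the supremum is undecidable.*

**Proof.** With the notation of Lemma 5.1 and a positive integer $k$, put

$$f_1=\frac{a-\Phi}{b},\qquad f_2=\frac{a}{b+k\Phi}.$$

For fixed $(a,b)\in E$, both functions have maximum $a/b$. When $(a,b)\notin E$, we have $f_1\le0$ and $f_2\le1/k$.

For a left-c.e. real $\alpha>0$, take $E=\{(a,b):a/b<\alpha\}$ and $k\ge1/\alpha$. Both suprema are then $\alpha$. Adding an integer to $f_1$ completes i).

For iii), let $E$ consist of all pairs if a given Turing machine halts, and be empty otherwise. The suprema are infinite exactly when the machine halts. ■

## 6 On the supremum of a sum of linear fractional functions

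Consider now

$$f(x)=\sum_{i=1}^m\frac{a_i^Tx+\alpha_i}{b_i^Tx+\beta_i},\qquad x\in\mathbb N^n, \tag{6.1}$$

with integer data. Positivity of the denominators means that $b_i\ge0$ and $\beta_i\ge1$. Let $\Gamma$ bound the sum of the absolute values of the coefficients of each numerator and each denominator, and put $c=4m\Gamma^2$.

The coordinates of a maximizing sequence may grow at very different rates. When the supremum is finite, a large gap between them can be closed at small cost.

**Lemma 6.1** *Assume that (6.1) has finite supremum. Let $x\in\mathbb N^n$, let $S$ be a nonempty set of indices, and put $\mu=\min_{j\in S}x_j$. Let $R,K,\nu$ be positive integers such that $K\nu\le\mu$, $x_j\le R\mu$ for $j\in S$, and $x_j\le\nu$ for $j\notin S$. Define*

$$x'_j=\lfloor K\nu x_j/\mu\rfloor\quad(j\in S),\qquad x'_j=x_j\quad(j\notin S).$$

*Then $K\nu\le x'_j\le RK\nu$ for $j\in S$, and $f(x')\ge f(x)-cR/K$.*

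**Proof.** The bounds on $x'_j$ are immediate. Let $I$ index the terms whose denominator involves a variable in $S$.

With the variables outside $S$ fixed, the sum of the remaining terms is affine in the variables in $S$. Let $\gamma$ be its gradient. If an integer vector $v$ is positive on $S$ and zero elsewhere, the terms in $I$ stay bounded along $x+\rho v$. Finiteness of the supremum gives $\gamma^Tv\le0$ for all such $v$, so $\gamma\le0$. Since $x'\le x$, this part of $f$ does not decrease from $x$ to $x'$.

Now let $i\in I$. Put $d_j=x_j/\mu$ on $S$ and $d_j=0$ elsewhere, so that $b_i^Td\ge1$ and $|a_i^Td|\le\Gamma R$. Both $x/\mu$ and $x'/(K\nu)$ are within $1/K$ of $d$ in the maximum norm, and their entries on $S$ are at least one.

Divide the numerator and denominator of term $i$ by $\mu$ at $x$, and by $K\nu$ at $x'$. In both cases the results differ from $a_i^Td$ and $b_i^Td$ by at most $\Gamma/K$, and the scaled denominator is at least one. So both values of the term differ from $a_i^Td/b_i^Td$ by at most

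$$\frac\Gamma K+\frac{\Gamma^2R}{K}\le\frac{2\Gamma^2R}{K}.$$

Summing over $I$ gives the assertion. ■

**Lemma 6.2** *Assume that (6.1) has finite supremum and $n\ge1$. For $\varepsilon>0$ put $R_\varepsilon=\lceil cn/\varepsilon\rceil^{2^n-1}$. For every $x\in\mathbb N^n$ and every integer $\nu\ge1$ there is $y\in\mathbb N^n$ with*

$$f(y)\ge f(x)-\varepsilon,\qquad \min(x_j,\nu)\le y_j\le R_\varepsilon\nu\quad\text{for all }j.$$

**Proof.** Put $k=\lceil cn/\varepsilon\rceil$, $R_1=1$ and $R_{j+1}=kR_j^2$, so that $R_{n+1}=R_\varepsilon$. Order the variables so that $x_1\ge\dots\ge x_h\ge\nu$ and the other coordinates are smaller than $\nu$. If $h=0$, take $y=x$. Otherwise put $\nu_j=x_{j+1}$ for $j<h$, and $\nu_h=\nu$.

We modify the point in $h$ steps. Before step $j$, its first $j$ coordinates lie in $[x_j,R_jx_j]$, and those of index at least $j$ are unchanged. If $x_j>kR_j\nu_j$, apply Lemma 6.1 with $S=\{1,\dots,j\}$, $R=R_j$, $K=kR_j$ and $\nu_j$ in place of $\nu$. Otherwise do nothing. In both cases the first $j$ coordinates now lie in $[\nu_j,R_{j+1}\nu_j]$, and $f$ has decreased by at most $c/k\le\varepsilon/n$. The final point is $y$. ■

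**Theorem 6.1** *Consider Problem (1.1) with all $p_i$ and $q_i$ affine.*

*i) The supremum is algebraic or $+\infty$.*

*ii) If the supremum is known to be finite, it can be computed to any prescribed accuracy.*

*iii) Every real algebraic number is the supremum of such a problem in two variables.*

**Proof.** For i) and ii) we may take $f$ as in (6.1), with finite supremum.

i) We use induction on $n$, the case $n=0$ being trivial. Let $\{x^k\}$ be a maximizing sequence. If some coordinate is constant along a subsequence, fix it and apply the induction hypothesis. Otherwise $\nu_k=\min_jx^k_j\to+\infty$.

The terms with $b_i=0$ add up to an affine function $\gamma^Tx+\gamma_0$, and $\gamma\le0$ as in Lemma 6.1. For $d>0$ put

$$f_\infty(d)=\gamma_0+\sum_{b_i\ne0}\frac{a_i^Td}{b_i^Td}.$$

Fix $\varepsilon>0$, and let $y^k$ be the point given by Lemma 6.2 for $x^k$ and $\nu_k$. Along a subsequence, $y^k/\nu_k\to d\in[1,R_\varepsilon]^n$. Then

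$$f(x^k)-\varepsilon\le f(y^k)=\gamma^Ty^k+f_\infty(d)+o(1).$$

All coordinates of $y^k$ tend to infinity. So $\gamma=0$ and $\sup f\le f_\infty(d)+\varepsilon$.

Conversely, $f(kd)\to f_\infty(d)$ for every integer vector $d>0$, and $f_\infty$ is continuous and invariant under positive scaling. Therefore $\sup f=\sup_{d>0}f_\infty(d)$, which is algebraic by (B).

ii) By Lemma 6.2 with $\nu=1$, the maximum over the integer points of $[0,R_\varepsilon]^n$ is within $\varepsilon$ of the supremum.

iii) Let $\alpha$ have minimal polynomial $\chi$ of degree $r$. Choose a rational polynomial $\kappa$ with $\kappa(\alpha)=1/\chi'(\alpha)$, and put $h(s)=s-\kappa(s)\chi(s)$. Then $h(\alpha)=\alpha$ and $h'(\alpha)=0$.

Let $\omega(s)=\prod_{i=1}^{2r}(s+k_i)$, with distinct integers $k_i>-\alpha$, and let $h_0$ be the remainder of $h\omega$ modulo $\chi^2$. For a large integer $K$, the function $\varphi=(h_0-K\chi^2)/\omega$ satisfies $\varphi(\alpha)=\alpha$, $\varphi'(\alpha)=0$ and $\varphi''(\alpha)<0$. Partial fractions give

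$$\varphi(x_1/x_0)=c_0+\sum_i\frac{c_ix_0}{x_1+k_ix_0}$$

with rational $c_i$. Apply Lemma 2.4 at $(x_0,x_1)=(1,\alpha)$. ■

The hypothesis of ii) cannot be tested. The reason is that any polynomial can be made the leading coefficient at infinity of a sum of linear ratios, with an error of known sign.

**Lemma 6.3** *Let $G(u_1,\dots,u_n)$ be an integer polynomial of degree at most $\delta$, where $\delta\ge1$, and put $N(u)=1+u_1+\dots+u_n$. One can construct a constant $C$ and a function*

$$F(u,y)=\sum_i\frac{c_i}{y+\ell_i(u)}$$

*such that, for $u\ge0$ and $y\ge N(u)$,*

$$G(u)-C\,\frac{N(u)^{\delta+1}}{y}\ \le\ y^{\delta+1}F(u,y)\ \le\ G(u). \tag{6.2}$$

*The $c_i$ are rational, the $\ell_i$ are affine with coefficients in $\mathbb N$, and the number of terms is bounded in terms of $n$ and $\delta$.*

**Proof.** For $y>0$ and $h_1,\dots,h_k\ge0$, consider the iterated difference

$$\Delta(y;h_1,\dots,h_k)=\frac1{k!}\sum_{I\subset\{1,\dots,k\}}\frac{(-1)^{|I|}}{y+\sum_{i\in I}h_i}
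=\int_0^{h_1}\!\!\cdots\!\int_0^{h_k}\frac{dt_k\cdots dt_1}{(y+t_1+\dots+t_k)^{k+1}}.$$

The integral shows that

$$\frac{h_1\cdots h_k}{(y+h_1+\dots+h_k)^{k+1}}\le\Delta(y;h_1,\dots,h_k)\le\frac{h_1\cdots h_k}{y^{k+1}}. \tag{6.3}$$

Write each monomial of $G$ as a product $h_1\cdots h_\delta$ of factors from $\{1,u_1,\dots,u_n\}$, and replace it by $\Delta(y;h_1,\dots,h_\delta)$. Call the result $F_0$. Each factor is at most $N=N(u)$, and $(1+\delta N/y)^{-\delta-1}\ge1-\delta(\delta+1)N/y$. So (6.3) gives

$$|y^{\delta+1}F_0-G|\le C_0N^{\delta+1}/y,$$

where $C_0$ is $\delta(\delta+1)$ times the sum of the absolute values of the coefficients of $G$.

Let $F_1=\Delta(y;N,\dots,N)$, with $\delta+1$ entries equal to $N$. By (6.3), the quantity $y^{\delta+1}F_1$ lies between $(\delta+2)^{-\delta-2}N^{\delta+1}/y$ and $N^{\delta+1}/y$. Hence $F=F_0-C_0(\delta+2)^{\delta+2}F_1$ satisfies (6.2). ■

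**Theorem 6.2** *There is a constant $m_0$ such that the following questions about Problem (1.1), with at most $m_0$ linear fractional terms, are undecidable.*

*i) For $n=10$, and given that the supremum is finite: is it attained?*

*ii) For $n=11$: is the supremum finite?*

**Proof.** Let $E\subset\mathbb N$ be computably enumerable but not decidable, and represent it by $\mathcal D(a,u_1,\dots,u_9)$ as in (D). Given $a$, apply Lemma 6.3 to $G=1-2\mathcal D(a,\cdot)^2$. Its degree is bounded independently of $a$. Consider $F$ on the integer points with $u\ge0$ and $y\ge N(u)$. We have $|F|\le\sum|c_i|/y$, and only finitely many feasible points have a given $y$.

If $a\notin E$, then $G\le-1$ on $\mathbb N^9$, so $F<0$ by (6.2). The supremum is zero and is not attained. If $a\in E$, then $G(u)=1$ for some $u\in\mathbb N^9$, and $F(u,y)>0$ for large $y$. The supremum is then positive and is attained. This proves i).

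For ii), add a variable $w\ge0$. The function $wF$ is a sum of linear fractional functions. Its supremum is $+\infty$ if $a\in E$, and zero otherwise. ■

Theorem 6.1 rests on the possibility of closing gaps between the coordinates. A single concave term of the type studied in [3] can keep the gaps open, and then algebraicity fails completely.

**Theorem 6.3** *Every left-c.e. real is the supremum of a Problem (1.1) whose objective is a sum of linear fractional functions and one term $-x_1^2/x_2$. The same holds with $2x_2/(x_1^2+x_2)$ in place of that term.*

**Proof.** After adding an integer, we may assume that the given real $\alpha$ lies in $(0,1]$. Represent $\{(a,b):a,b\ge1,\ a/b<\alpha\}$ by a polynomial $\mathcal D(u)$ as in (D), where $u=(a,b,v)$. Choose $r\ge1$ with $\delta=2^r-1\ge2\deg\mathcal D$, and let $F$ be given by Lemma 6.3 for $G=-\mathcal D^2$. The constraints are

$$u\ge0,\qquad1\le a\le b,\qquad N(u)\le y_0\le y_1\le\dots\le y_r.$$

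Put $\theta_j=y_j^2/y_{j+1}$ for $0\le j<r$. For $1\le j<r$, put

$$\psi_j=6y_{j+1}\,\Delta(y_j;y_{j-1},y_{j-1})=\frac{6\,y_{j+1}\,y_{j-1}^2}{y_j(y_j+y_{j-1})(y_j+2y_{j-1})}.$$

Each $\psi_j$ is a sum of three linear fractional functions, and

$$\theta_{j-1}/\theta_j\le\psi_j\le6\,\theta_{j-1}/\theta_j.$$

The objective is

$$f=\frac ab+y_rF(u,y_0)-\sum_{j=1}^{r-1}\psi_j-\frac{y_{r-1}^2}{y_r}.$$

Its first part is at most one, and the other three are nonpositive.

Suppose that $f>0$ at a feasible point. Then $\theta_{r-1}<1$ and all $\psi_j<1$. So all $\theta_j<1$, and $y_r\ge y_0^{2^r}=y_0^{\delta+1}$. By (6.2),

$$-1<y_rF(u,y_0)\le y_0^{\delta+1}F(u,y_0)\le-\mathcal D(u)^2.$$

Thus $\mathcal D(u)=0$ and $f\le a/b<\alpha$. This shows that $\sup f\le\alpha$.

Conversely, fix a zero $u$ of $\mathcal D$ with entries in $\mathbb N$ and a positive integer $k$. Put $y_{j+1}=k^{r-j}y_j^2$. Then $\theta_{r-1}=1/k$ and $\psi_j\le6/k$. Moreover $y_r/y_0^{\delta+1}$ does not depend on $y_0$, so (6.2) gives $y_rF(u,y_0)\to0$ as $y_0\to+\infty$. Hence $\sup f\ge a/b-6r/k$. Since $k$ and the fraction $a/b<\alpha$ are arbitrary, $\sup f=\alpha$.

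For the last assertion, replace the term $-\theta_{r-1}$ by

$$-\frac{2\theta_{r-1}}{1+\theta_{r-1}}=\frac{2y_r}{y_{r-1}^2+y_r}-2.$$

This is negative, exceeds $-1$ only if $\theta_{r-1}<1$, and tends to zero with $\theta_{r-1}$. The same argument applies. ■

Finiteness is undecidable in these two classes as well, since fixing the two variables of the extra term gives back the problems of Theorem 6.2.

### 6.1 Particular cases

Taken together, the theorems separate the algebraic classes from the others for all degree bounds.

**Corollary 6.1** *Fix $\mu,\nu\ge1$, and consider Problem (1.1) with $\deg p_i\le\mu$ and $\deg q_i\le\nu$.*

*i) With one ratio and $\mu,\nu\le3$, all finite suprema are algebraic and finiteness is decidable.*

*ii) With arbitrarily many ratios and $\mu=\nu=1$, all finite suprema are algebraic and finiteness is undecidable.*

*iii) With one ratio and $\max(\mu,\nu)\ge4$, or with arbitrarily many ratios and $\max(\mu,\nu)\ge2$, every positive left-c.e. real is a supremum and finiteness is undecidable.*

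We finally return to the functions of [3]. No assumption on the signature of the quadratic form is needed.

**Corollary 6.2** *In Problem (1.1), finiteness of the supremum is decidable in each of the following cases.*

*i) $f$ is a quadratic function divided by an affine one. A finite supremum is then rational, whether or not it is attained.*

*ii) $f$ is a sum of two such ratios, or of three linear fractional functions. A finite supremum is then algebraic.*

**Proof.** Over a common denominator, each of these functions is a ratio of polynomials of degree at most three. Apply Theorem 4.1, and Theorem 3.1 for the rationality in i). ■

**Remark 6.1** *For a cubic ratio, Theorem 4.1 does not compute a maximum that exceeds $\lambda$. Doing so would include solving every integer cubic program, by taking $q=1$. We also do not know the least number of linear ratios for which finiteness is undecidable. By Corollary 6.2 it is at least four.*
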